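\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Condition Theorem for Riccati Stability and Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riccati stability of a pair $(A,B)$ is certified by two auxiliary matrices, and Humpherys has characterized it by a scalar, the covariance radius. That scalar does not control the certificate, which can be exponentially ill conditioned even when the radius is zero. We show that the distance to instability does control it. If $A$ and $B$ are real $n\times n$ matrices of norm at most one, $n\ge3$, and every real pair within distance $\delta\le1$ is Riccati-stable, then there is a certificate with unit margin and norm at most $n^{C\log(2/\delta)}$, where $C$ is absolute. For fixed $\delta$ this is polynomial in $n$. For $\delta\le10^{-5}$ we show that a positive power of $n$ is unavoidable, in contrast with the Lyapunov inequality. Under the corresponding hypotheses, the same upper bound holds for the condition number of a common quadratic Lyapunov function and for the transient growth of a switched system with two or more modes, in discrete and continuous time. Stability under constant perturbations of a fixed size therefore implies stability under nonlinear, time-varying perturbations of inverse-polynomial size. The proof combines a robust form of dimension expansion with complex interpolation.
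\end{abstract}

\section{Introduction}

Most uses of a stability certificate depend on its size as well as its existence. The size bounds the overshoot of solutions, the nonlinear terms that can be tolerated, and the precision with which the certificate must be computed. For one linear differential equation, all of these are governed by the distance from the system matrix to an unstable one. This paper establishes such a relation for delay systems and switched systems.

Let $A,B\in\R^{n\times n}$. Along solutions of $\dot x(t)=Ax(t)+Bx(t-\tau)$, the derivative of the functional
\begin{equation}\label{eq:lk}
V=x(t)^TPx(t)+\int_{t-\tau}^tx(s)^TQx(s)\,ds
\end{equation}
is the quadratic form in $(x(t),x(t-\tau))$ with matrix
\begin{equation}\label{eq:L}
\LL(A,B;P,Q)=
\begin{bmatrix}A^HP+PA+Q&PB\\B^HP&-Q\end{bmatrix}.
\end{equation}
We write conjugate transposes because complex pairs will occur in the proofs. Following Verriest \cite{Verriest}, a real pair is \emph{Riccati-stable} if $\LL\prec0$ for some real symmetric $P,Q\succ0$. Verriest asked for a theory of this property that parallels Lyapunov's. Humpherys \cite{Humpherys} proved that it holds exactly when $A$ is Hurwitz and $\rho_R(A,B)<1$, where $\rho_R$ is the covariance radius of the family $(i\omega I-A)^{-1}B$, $\omega\in\R$. In that theory a balance of covariances takes the place of an eigenvector.

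The quantitative part of Lyapunov's theory concerns two further numbers. With $\|\cdot\|$ denoting the Euclidean and spectral norms, their analogues for a Riccati-stable pair are
\begin{align*}
d(A,B)&=\inf\{\max(\|E\|,\|F\|): E,F\text{ real},\ (A+E,B+F)\text{ not Riccati-stable}\},\\
\chi(A,B)&=\inf\{\max(\|P\|,\|Q\|): P,Q\succ0,\ \LL(A,B;P,Q)\preceq-I\}.
\end{align*}
A small certificate clearly forces a large distance. The question is whether the converse holds.

For one matrix it does. If $\|A\|\le1$ and $A+E$ is Hurwitz for every complex $E$ with $\|E\|\le\delta$, then the resolvent of $A$ has norm less than $1/\delta$ on the imaginary axis. The bounded real lemma gives $P\succ0$ with $A^TP+PA+I+\delta^2P^2\prec0$, and hence $\|P\|\le2/\delta^2$ in every dimension; see \cite{HP,HK,TE}. The argument rests on the fact that an approximate eigenvector is an exact eigenvector of a nearby matrix. It does not extend to covariance balances, which involve many directions at once, because a perturbation that corrects one direction also moves the others. The hypothesis $d(A,B)>\delta$ supplies a separate certificate for each nearby pair, with no bound on any of them and no relation among them.

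We prove that, for $n\ge3$ and $\|A\|,\|B\|\le1$,
\begin{equation}\label{eq:twosided}
\frac1{3\,d(A,B)}\ \le\ \chi(A,B)\ \le\ n^{C\log(2/d(A,B))}.
\end{equation}
We also construct pairs with $d>10^{-5}$ and $\chi\ge(n/18)^{1/4}$. At a fixed small distance from instability, the worst certificate therefore lies between two powers of the dimension. The upper bound extends to common quadratic Lyapunov functions of finite families. It also extends to the transient growth of switched systems, whether or not they have a quadratic Lyapunov function.

We know of no earlier bound under these hypotheses that is subexponential in $n$. The principle that conditioning reflects distance to ill-posedness is developed in \cite{Demmel,Renegar}. Applied to \eqref{eq:L}, Renegar's theory perturbs the whole linear map $(P,Q)\mapsto\LL$, which has on the order of $n^4$ coefficients, whereas we may perturb only the $2n^2$ entries of the system. For matrix products, the estimates in \cite{Wirth,Kozyakin} depend on a measure of irreducibility. Uniform product bounds in terms of the dimension, the norms and the joint spectral radius are given in \cite{CS}, but a Jordan block shows that any bound using only those data is exponential in $n$.

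The proof has two steps. We first find nearby systems for which \emph{every} Lyapunov norm is well conditioned, and we then transfer their certificates to the original system. The first step is a metric version of the counting argument that generic matrices form dimension expanders; see \cite{LZ,BY} for that notion. It is similar in spirit to the regularization of the eigenvectors of one matrix by a random perturbation \cite{Davies,BKMS}. The second step uses interpolation of families of norms \cite{CCRSW}.

Section~2 develops these two tools. Section~3 proves the upper bounds and their consequences. Section~4 gives examples, including the polynomial lower bound, which is obtained from covariance balances. Section~5 discusses what remains open.

\section{Expanding pairs and interpolation}

Throughout, $n\ge3$, logarithms are natural, and $C,C_0,C_1$ denote absolute constants. The value of $C$ may change from one occurrence to the next. For $Q\succ0$ we write
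\[
|x|_Q=(x^HQx)^{1/2},\qquad \|X\|_Q=\|Q^{1/2}XQ^{-1/2}\|,\qquad \cond Q=\|Q\|\,\|Q^{-1}\|.
\]
The eccentricity $\ecc\nu$ of a norm $\nu$ on $\R^n$ is the ratio of its largest and smallest values on the Euclidean unit sphere. The orthogonal projection onto a subspace $U$ is $\Pi_U$.

A matrix that is bounded in an eccentric norm cannot carry directions of small norm to directions of large norm. It therefore nearly maps some subspace into a slightly larger one. The following definition excludes this.

\begin{definition}
Subspaces $U\subset V\subset\R^n$ form a \emph{thin flag} if the numbers
\[
a=\dim U,\qquad b=\dim V-\dim U,\qquad c=n-\dim V
\]
satisfy $a,c\ge1$ and $4b\le\min(a,c)$. A real pair $(Y_1,Y_2)$ is \emph{$\eta$-expanding} if $\max_j\|\Pi_{V^\perp}Y_j\Pi_U\|>\eta$ for every thin flag.
\end{definition}

\begin{lemma}\label{lem:random}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $X_1,X_2\in\R^{n\times n}$ have norm at most $3$, and let $0<s\le1$. Then there are real $E_1,E_2$ of norm at most $1$ such that $(X_1+tE_1,X_2+tE_2)$ is $c_0s^8$-expanding for every real $t$ with $s\le|t|\le1$.
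\end{lemma}

\begin{proof}
Let the entries of $E_1,E_2$ be independent centered Gaussians of standard deviation $\sigma=1/(16\sqrt n)$. Then $\mathbb E\|E_j\|\le2\sqrt n\,\sigma=1/8$ \cite{DS}, so both norms are at most $1$ with probability at least $3/4$. Put $\eta=c_0s^8$, fix the dimensions $(a,b,c)$ of a thin flag, and write $q=ac$.

We first reduce to finitely many flags. By a theorem of Szarek \cite{Szarek}, the $k$-dimensional subspaces of $\R^N$ have an $\eta$-net of at most $(C_0/\eta)^{k(N-k)}$ elements in the metric $\|\Pi_U-\Pi_{U'}\|$. We may assume $C_0\ge4$. Take such a net of $a$-dimensional subspaces $U_0\subset\R^n$. For each $U_0$, take such a net of $c$-dimensional subspaces $W_0\subset U_0^\perp$. Finally, take an $\eta$-net of at most $C_0/\eta$ points $t_0$ in $\{s\le|t|\le1\}$. The number of triples $(U_0,W_0,t_0)$ is at most
\[
(C_0/\eta)^{q+b(a+c)+1}\le(C_0/\eta)^{7q/4}.
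\]
Indeed, if $b=0$ then $q\ge n-1\ge2$, and if $b\ge1$ then $q\ge16$ and $b(a+c)\le q/2$.

Suppose that $\|E_1\|,\|E_2\|\le1$ and that expansion fails at some $t$ for a flag $U\subset V$ with these dimensions. Choose $U_0$ and $t_0$ within $\eta$ of $U$ and $t$. Rotation through the principal angles gives an orthogonal $O$ with $OU=U_0$ and $\|O-I\|\le\sqrt2\eta$. The subspace $OV^\perp$ lies in $U_0^\perp$ and is within $3\eta$ of $V^\perp$, so some $W_0$ is within $4\eta$ of $V^\perp$. Since $\|X_j+tE_j\|\le4$,
\begin{equation}\label{eq:net}
\|\Pi_{W_0}(X_j+t_0E_j)\Pi_{U_0}\|\le\eta+\eta+4\cdot5\eta=22\eta,\qquad j=1,2.
\end{equation}

We now bound the probability of \eqref{eq:net} for a fixed triple. In orthonormal bases, each compression is a Gaussian vector in $\R^q$ whose density is at most $(2\pi\sigma^2s^2)^{-q/2}$. By \eqref{eq:net} it lies in the Euclidean ball of radius $r=22\eta\sqrt{\min(a,c)}$, whose volume is at most $(2\pi er^2/q)^{q/2}$. Because $\max(a,c)\ge n/3$, the probability for one value of $j$ is at most
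\[
\left(\frac{er^2}{q\sigma^2s^2}\right)^{q/2}\le(C_1\eta/s)^q.
\]
The two values of $j$ are independent. The probability that \eqref{eq:net} holds for some triple is therefore at most
\[
(C_0/\eta)^{7q/4}(C_1\eta/s)^{2q}=\bigl(C_0^{7/4}C_1^2c_0^{1/4}\bigr)^q\le10^{-q}
\]
when $c_0$ is small enough. Since $\sum_{a,c\ge1}10^{-ac}<1/8$, some outcome has all the required properties.
\end{proof}

The expansion constant does not depend on $n$. The count explains why two matrices are needed. They impose $2ac$ conditions on a thin flag, which has at most $\frac32ac$ degrees of freedom.

\begin{theorem}\label{thm:ecc}
Let $Y_j=X_j+tE_j$ be as in Lemma~\ref{lem:random}, with $s\le|t|\le1$. Let $\nu$ be a norm on $\R^n$ and let $L\ge1$. Suppose that
\[
\nu(Y_jx)\le L\nu(x)\ \text{ for all }j,x,
\qquad\text{or that}\qquad
\nu(Y_jx)\ge\nu(x)/L\ \text{ for all }j,x.
\]
Then $\ecc\nu\le(2L/s)^{C\log n}$.
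\end{theorem}

\begin{proof}
Put $\eta=c_0s^8$. Let $Z_j=Y_j$ in the first case and $Z_j=Y_j^{-1}$ in the second, so that $\nu(Z_jx)\le L\nu(x)$. John's theorem gives $Q_0\succ0$ with $|x|_{Q_0}\le\nu(x)\le\sqrt n\,|x|_{Q_0}$. Define
\[
Q=\sum_w(2L)^{-2|w|}Z_w^TQ_0Z_w,
\]
where $w$ runs over all words in $\{1,2\}$, including the empty word, and $Z_w$ is the corresponding product. There are $2^k$ words of length $k$, so
\[
\nu(x)^2/n\le|x|_Q^2\le2\nu(x)^2,\qquad \|Z_j\|_Q\le2L.
\]
In particular $(\ecc\nu)^2\le2n\cond Q$.

Let $h_1\le\dots\le h_n$ be the eigenvalues of $Q$. For $1\le a<n$ put $b=\lfloor\min(a,n-a)/10\rfloor$, and let $U$ and $V$ be spanned by the first $a$ and the first $a+b$ vectors of an orthonormal eigenbasis. Set $\Delta_j=\Pi_{V^\perp}Z_j\Pi_U$. We claim that
\begin{equation}\label{eq:leak}
\max_j\|\Delta_j\|>\eta/20.
\end{equation}
In the first case this holds because $U\subset V$ is thin. In the second case, suppose that it fails. Since $\|Y_j\|\le4$, the matrix $Z_j'=Z_j-\Delta_j$ has the inverse $Y_j'=(I-Y_j\Delta_j)^{-1}Y_j$, and
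\[
\|Y_j'-Y_j\|\le\frac{16\|\Delta_j\|}{1-4\|\Delta_j\|}\le\eta.
\]
The subspaces $U$, $Z_1'U$ and $Z_2'U$ each have codimension $b$ in $V$. Their intersection therefore contains a subspace $U'$ of dimension $a-2b\ge1$, and $Y_j'U'\subset U$ for both $j$. Hence $\|\Pi_{U^\perp}Y_j\Pi_{U'}\|\le\eta$. But $U'\subset U$ is thin, because $8b\le a-2b$ and $8b\le n-a$. This contradiction proves \eqref{eq:leak}.

For a unit vector $u\in U$,
\[
h_{a+b+1}\|\Delta_ju\|^2\le|Z_ju|_Q^2\le4L^2h_a.
\]
Thus $h_{a+b+1}\le(40L/\eta)^2h_a$. The step from $a$ to $a+b+1$ multiplies $a$ by more than $1.1$ when $a\le n/2$, and multiplies $n-a$ by less than $0.9$ otherwise. It therefore leads from $1$ to $n$ in at most $C\log n$ steps. We obtain $\cond Q\le(40L/\eta)^{C\log n}$, and the theorem follows.
\end{proof}

Theorem~\ref{thm:ecc} concerns the perturbed pair. Continuity cannot carry a certificate back to $t=0$, since the perturbation is much larger than the reciprocal of the condition number. We use analyticity in $t$ instead. The next lemma provides a contour on which $t$ is real and bounded away from zero, except on two sides where a scalar damping term will make the system trivially stable.

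\begin{lemma}\label{lem:contour}
Let $0<\varepsilon<1$, define $R>0$ by $\cosh R=\varepsilon^{-2}$, and put
\[
\RR=\{z:|\re z|\le R,\ |\im z|\le\pi/2\},\qquad
\phi(z)=i\varepsilon^2\sinh z,\qquad \psi(z)=2\varepsilon\cosh(z/2).
\]
Then $\phi(0)=0$ and $\psi(0)=2\varepsilon$, and on $\RR$ we have $|\phi|\le1$ and $\re\psi\ge0$. On the horizontal sides $\phi$ is real and $|\phi|\ge\varepsilon^2$. On the vertical sides $\re\psi\ge1$.
\end{lemma}

\begin{proof}
For $z=x+iy$ we have $|\sinh z|\le\cosh x$ and $\sinh(x\pm i\pi/2)=\pm i\cosh x$. Also
\[
\re\psi(z)=2\varepsilon\cosh(x/2)\cos(y/2)\ge\varepsilon\sqrt{\cosh x}
\qquad(|y|\le\pi/2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:interp}
Let $M_1,\dots,M_m$ be entire square matrix functions with $M_j(0)$ real. Suppose that for each $z\in\partial\RR$ there is a real symmetric $Q_z$ with $I\preceq Q_z\preceq KI$ and $\max_j\|M_j(z)\|_{Q_z}<1$. Then there is a real symmetric $Q$ with
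\[
I\preceq Q\preceq KI,\qquad \max_j\|M_j(0)\|_Q\le1.
\]
If all $Q_z$ are block diagonal with the same block sizes, then $Q$ may be taken of that form.
\end{lemma}

\begin{proof}
The inequalities are strict and $\partial\RR$ is compact, so we may take $Q_z$ to be constant on each of finitely many arcs. Let $\mu$ be harmonic measure on $\partial\RR$ at the origin, and define
\[
N(x)^2=\inf\left\{\int|f(z)|_{Q_z}^2\,d\mu(z): f\text{ entire and vector valued},\ f(0)=x\right\}.
\]
This is a quotient of a Hermitian form, so $N(x)^2=x^HHx$ for a Hermitian matrix $H$. Constant functions give $H\preceq KI$. The identity $f(0)=\int f\,d\mu$ gives $H\succeq I$. If $f$ is admissible for $x$, then $M_jf$ is admissible for $M_j(0)x$ and has no larger integral. Hence $M_j(0)^THM_j(0)\preceq H$, and we may take $Q=\frac12(H+\overline H)$. In the block-diagonal case the infimum separates over the blocks.
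\end{proof}

\section{Main bounds and consequences}

In this section $0<\delta\le1$ and
\begin{equation}\label{eq:K}
K=n^{C\log(2/\delta)}=(2/\delta)^{C\log n},
\end{equation}
with $C$ sufficiently large. In each proof we choose $\varepsilon\ge\delta^2/64$ in Lemma~\ref{lem:contour} and apply Lemma~\ref{lem:random} with $s=\delta\varepsilon^2/2$. On the horizontal sides of $\RR$, the number $t=\frac\delta2\phi(z)$ is then real and satisfies $s\le|t|\le\delta/2$. For $L\le3$, the bound of Theorem~\ref{thm:ecc} and its square are both of the form \eqref{eq:K}.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and let $A,B\in\R^{n\times n}$ have norm at most $1$. Suppose that $(A+E,B+F)$ is Riccati-stable for all real $E,F$ of norm at most $\delta$. Then there are real symmetric $P,Q$ with
\[
I\preceq P\preceq KI,\qquad I\preceq Q\preceq KI,\qquad \LL(A,B;P,Q)\preceq-\tfrac\delta8I.
\]
\end{theorem}

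\begin{proof}
Take $\varepsilon=\delta/64$. Apply Lemma~\ref{lem:random} to the two matrices $X_\pm=A\pm B+(\frac\delta2-1)I$, obtaining $E_\pm$. Put $E=\frac12(E_++E_-)$ and $F=\frac12(E_+-E_-)$, and define
\[
A(z)=A+\tfrac\delta4I+\tfrac\delta2\phi(z)E-4\psi(z)I,\qquad
B(z)=B+\tfrac\delta2\phi(z)F.
\]
We first find a well-conditioned certificate for $(A(z),B(z))$ at each point of $\partial\RR$.

Let $z$ lie on a horizontal side and put $t=\frac\delta2\phi(z)$. The real pair $A_t=A+\frac\delta2I+tE$, $B_t=B+tF$ is within $\delta$ of $(A,B)$, so $\LL(A_t,B_t;P,Q)\prec0$ for some $P,Q\succ0$. Evaluating this form at $(x,\pm x)$ gives $x^TP(A_t\pm B_t)x\le0$. The matrices
\[
Y_\pm=X_\pm+tE_\pm=A_t\pm B_t-I
\]
therefore satisfy $-x^TPY_\pm x\ge|x|_P^2$, and hence $|Y_\pm x|_P\ge|x|_P$. By the second case of Theorem~\ref{thm:ecc}, we may scale $(P,Q)$ so that $I\preceq P\preceq K_0I$, with $K_0$ of the form \eqref{eq:K}. The upper left block of $\LL$ gives $Q\preceq4K_0I$. For $Q'=Q+\frac\delta4P$ we have
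\[
\LL(A(z),B(z);P,Q')=\LL(A_t,B_t;P,Q)-\diag\bigl((\tfrac\delta4+8\re\psi(z))P,\ \tfrac\delta4P\bigr)\prec0.
\]
Thus $D_z=\frac4\delta\diag(P,Q')$ is a certificate with $I\preceq D_z\preceq K_1I$, where $K_1=20K_0/\delta$.

On a vertical side, $A(z)+A(z)^H\preceq-4I$ and $\|B(z)\|\le3/2$. A Schur complement shows that $D_z=I$ is a certificate there.

To apply Lemma~\ref{lem:interp}, we write the inequality as a contraction. For $h>0$ let
\[
M(z)=\begin{bmatrix}I+hA(z)&\sqrt h\,B(z)\\ \sqrt h\,I&0\end{bmatrix}.
\]
For any $D=\diag(P,Q)\succ0$ and $w=(x,\sqrt h\,u)$, expansion gives
\begin{equation}\label{eq:euler}
|M(z)w|_D^2-|w|_D^2
=h\begin{bmatrix}x\\u\end{bmatrix}^H\!\LL(A(z),B(z);P,Q)\begin{bmatrix}x\\u\end{bmatrix}
+h^2|A(z)x+B(z)u|_P^2.
\end{equation}
Cover $\partial\RR$ by finitely many closed arcs, on each of which a single $D_z$ is a certificate. By compactness, the right side of \eqref{eq:euler} is negative definite on all these arcs when $h$ is small. Lemma~\ref{lem:interp} now gives a real $D=\diag(P,Q)$ with $I\preceq D\preceq K_1I$ and $\|M(0)\|_D\le1$.

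We have $A(0)=A+\frac\delta8I$ and $B(0)=B$. The last term of \eqref{eq:euler} is nonnegative, so $\LL(A+\frac\delta8I,B;P,Q)\preceq0$. Consequently
\[
\LL(A,B;P,Q+\tfrac\delta8P)\preceq-\tfrac\delta8\diag(P,P)\preceq-\tfrac\delta8I.
\]
Since $2K_1$ is bounded by an expression of the form \eqref{eq:K}, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:delay}
The bounds \eqref{eq:twosided} hold for every Riccati-stable pair with $n\ge3$ and $\|A\|,\|B\|\le1$. Moreover, under the hypotheses of Theorem~\ref{thm:main}, let $\tau\ge0$ and let $x$ be a solution of
\[
\dot x(t)=Ax(t)+Bx(t-\tau)+f(t),\qquad
\|f(t)\|\le\frac{\delta}{32K}\,\|(x(t),x(t-\tau))\|.
\]
Then $x(t)\to0$, and $\|x(t)\|^2\le K\bigl(\|x(0)\|^2+\int_{-\tau}^0\|x(s)\|^2ds\bigr)$ for all $t\ge0$.
\end{corollary}

\begin{proof}
A perturbation $(E,F)$ changes $\LL$ by at most $(2\|E\|+\|F\|)\|P\|$, which gives the lower bound in \eqref{eq:twosided}. Since $A+I$ is not Hurwitz, $d(A,B)\le1$. For the upper bound, take $\delta=d(A,B)/2$ in Theorem~\ref{thm:main} and multiply $P$ and $Q$ by $8/\delta$.

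For the last assertion, use the matrices of Theorem~\ref{thm:main} in \eqref{eq:lk}. Then $\dot V\le-\frac\delta{16}\|(x(t),x(t-\tau))\|^2$. This gives the stated estimate and shows that $x$ and $\dot x$ are square integrable, so $x(t)\to0$.
\end{proof}

The term $f$ may depend on time and on the state in any way that respects its bound. The hypothesis, in contrast, involves only constant real perturbations.

We turn to finite families. For $\Sigma=\{X_1,\dots,X_m\}$, let $\rho_{\rm cov}(\Sigma)$ be the covariance radius of $\Sigma\cup\{0\}$. By \cite[Theorem~2.2]{Humpherys},
\[
\rho_{\rm cov}(\Sigma)=\inf_{Q\succ0}\max_j\|X_j\|_Q,
\]
and for a real family one may take $Q$ real by averaging it with its conjugate. The joint spectral radius $\hat\rho(\Sigma)$ is the same infimum taken over all norms \cite{RS}. Thus $\rho_{\rm cov}<1$ expresses quadratic stability, and $\hat\rho<1$ expresses exponential stability under arbitrary switching. The next theorem is stated for a normalized family. For the stability of a family whose norms are at most $M$, divide by $M$ and take $\gamma=1/M$.

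\begin{theorem}\label{thm:discrete}
Let $n\ge3$ and $m\ge2$, and let $X_1,\dots,X_m\in\R^{n\times n}$ have norm at most $1$. Let $\gamma>0$ and put $\gamma'=\gamma/(1+\delta/4)$.
\begin{enumerate}
\item[(i)] If $\rho_{\rm cov}(\{X_j+E_j\})<\gamma$ for all real $E_1,\dots,E_m$ of norm at most $\delta$, then there is a real $Q$ with $I\preceq Q\preceq KI$ and $\max_j\|X_j\|_Q\le\gamma'$.
\item[(ii)] If $\hat\rho(\{X_j+E_j\})<\gamma$ for all such $E_1,\dots,E_m$, then $\|X_{j_1}\cdots X_{j_k}\|\le K(\gamma')^k$ for every product.
\end{enumerate}
\end{theorem}

\begin{proof}
The perturbed radii are at most $2$, so we may assume $\gamma\le3$. One of the matrices $X_1\pm\delta I$ has spectral radius at least $\delta$, so $\gamma>\delta$. Take $\varepsilon=\delta^2/32$. Apply Lemma~\ref{lem:random} to $(1+\frac\delta2)X_1$ and $(1+\frac\delta2)X_2$, and put $E_j=0$ for $j>2$. Define
\[
Y_j(z)=(1+\tfrac\delta2)X_j+\tfrac\delta2\phi(z)E_j,\qquad
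M_j(z)=\gamma^{-1}e^{-2\psi(z)/\delta}Y_j(z).
\]
On the vertical sides, $\|M_j(z)\|\le(2/\delta)e^{-2/\delta}<1$. On the horizontal sides, $Y_j(z)$ is real and within $\delta$ of $X_j$, and the exponential has modulus at most $1$. At the origin,
\begin{equation}\label{eq:center}
M_j(0)=\beta X_j,\qquad \beta=\gamma^{-1}e^{-\delta/8}(1+\tfrac\delta2)\ge1/\gamma'.
\end{equation}

In case (i), each point of a horizontal side has a real $Q_z$ with $\max_j\|Y_j(z)\|_{Q_z}<\gamma$. Theorem~\ref{thm:ecc} with $L=3$ gives $\cond Q_z\le K$. Normalize these matrices, take $Q_z=I$ on the vertical sides, and apply Lemma~\ref{lem:interp} and \eqref{eq:center}.

In case (ii), each point of a horizontal side has a norm $\nu_z$ with $\nu_z(Y_j(z)x)\le\gamma\nu_z(x)$ for all $j$ and $x$. Theorem~\ref{thm:ecc} gives $\ecc\nu_z\le K$. Every product $M_{j_1}(z)\cdots M_{j_k}(z)$ therefore has norm at most $K$ on all of $\partial\RR$. The maximum principle and \eqref{eq:center} complete the proof.
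\end{proof}

In continuous time, a transition matrix of duration $T$ for the family $\{A_j\}$ is a product $e^{T_1A_{j_1}}\cdots e^{T_kA_{j_k}}$ with $T_i\ge0$ and $\sum_iT_i=T$.

\begin{theorem}\label{thm:continuous}
Let $n\ge3$ and $m\ge2$, and let $A_1,\dots,A_m\in\R^{n\times n}$ have norm at most $1$. Consider the families $\{A_j+E_j\}$ with $E_1,\dots,E_m$ real and of norm at most $\delta$.
\begin{enumerate}
\item[(i)] If each of these families has a strict common quadratic Lyapunov function, then there is a real $P$ with $I\preceq P\preceq KI$ and $A_j^TP+PA_j\preceq-\frac\delta2P$ for all $j$.
\item[(ii)] If each of these families has a bounded set of transition matrices, then every transition matrix of duration $T$ for $\{A_j\}$ has norm at most $Ke^{-\delta T/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon=\delta/32$. Apply Lemma~\ref{lem:random} to $A_j+(\frac\delta2-1)I$ for $j=1,2$, and put $E_j=0$ for $j>2$. Define
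\[
N_j(z)=A_j+\tfrac\delta2I+\tfrac\delta2\phi(z)E_j,\qquad A_j(z)=N_j(z)-4\psi(z)I.
\]
Then $A_j(0)=A_j+\frac\delta4I$, and $A_j(z)+A_j(z)^H\prec0$ on the vertical sides.

At each point of a horizontal side there is a norm $\nu_z$ in which all the real matrices $e^{TN_j(z)}$, $T\ge0$, are contractions. In case (i) it is given by the quadratic Lyapunov function. In case (ii) it is $\nu_z(x)=\sup_\Phi\|\Phi x\|$, where $\Phi$ runs over the transition matrices of $\{N_j(z)\}$. The matrices
\[
(I-N_j(z))^{-1}=\int_0^\infty e^{-T}e^{TN_j(z)}\,dT
\]
are also contractions in this norm. The second case of Theorem~\ref{thm:ecc} therefore gives $(\ecc\nu_z)^2\le K$.

In case (ii), every transition matrix of $\{A_j(z)\}$ now has norm at most $K$ on $\partial\RR$, and the maximum principle gives the result. In case (i), compactness shows, as after \eqref{eq:euler}, that $M_j(z)=I+hA_j(z)$ satisfies the hypothesis of Lemma~\ref{lem:interp} for small $h$. The resulting matrix $P$ satisfies $A_j(0)^TP+PA_j(0)\preceq0$.
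\end{proof}

These bounds do not depend on the number of modes, and they again control time-varying perturbations. Under either hypothesis of Theorem~\ref{thm:continuous}, variation of constants and Gronwall's inequality show that solutions of $\dot x=A_{j(t)}x+f$ with $\|f\|\le\frac\delta{8K}\|x\|$ satisfy $\|x(t)\|\le Ke^{-\delta t/8}\|x(0)\|$. In Theorem~\ref{thm:discrete}, an added term of norm at most $\frac{\gamma\delta}{10K}\|x_k\|$ likewise gives $\|x_k\|\le K\gamma^k(1-\frac\delta{10})^k\|x_0\|$.

We can now recover the property of eigenvectors that was missing in the introduction. A covariance balance with a small enough defect forces an exact balance for a nearby family.

\begin{corollary}
Let $X_1,\dots,X_m$ and $\gamma$ be as in the first two sentences of Theorem~\ref{thm:discrete}. Suppose that $W_1,\dots,W_m,\Delta\succeq0$ satisfy
\[
\sum_jX_jW_jX_j^T+\Delta\succeq\gamma^2\sum_jW_j,\qquad
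\sum_j\tr W_j=1,\qquad \tr\Delta<\frac{\gamma^2\delta}{4K}.
\]
Then $\rho_{\rm cov}(\{X_j+E_j\})\ge\gamma$ for some real $E_1,\dots,E_m$ of norm at most $\delta$.
\end{corollary}

\begin{proof}
Otherwise, pair the first inequality with the matrix $Q$ of Theorem~\ref{thm:discrete}(i). This gives $K\tr\Delta\ge\gamma^2-(\gamma')^2\ge\gamma^2\delta/4$, a contradiction.
\end{proof}

\section{Examples and a lower bound}

The first example shows that the distance to instability cannot be replaced by a margin in the covariance radius.

\begin{example}
Let $A=-\frac12I$ and let $B=J$ be the nilpotent Jordan block of size $n$. A diagonal similarity makes $J$ arbitrarily small, so $\rho_R(A,B)=0$. If $\LL(A,B;P,Q)\prec0$, then evaluating the form at $(2Ju,u)$ gives $\|2J\|_Q<1$. Since $\|(2J)^{n-1}\|=2^{n-1}$, every certificate has $\cond Q\ge4^{n-1}$. Adding $2^{-n}$ to the corner entry opposite the superdiagonal of $B$ makes $A+B$ singular, so $d(A,B)\le2^{-n}$.
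\end{example}

We next show that Theorem~\ref{thm:main} cannot be made independent of the dimension. A certificate must control the trace of a covariance as it evolves. To rule out a balance, it is enough to control its largest eigenvalue. These two quantities separate when the covariance spreads over more and more directions. The construction below places the mechanism of the Ando--Shih example \cite{AS} on a binary tree. It also reflects the familiar difference between row and column contractions; see \cite{SS}.

Fix $r\ge1$. Let $\mathcal H$ have an orthonormal basis $e_w$ indexed by the words in $\{1,2\}$ of length at most $r$. Put $V_je_w=e_{jw}$ if $|w|<r$ and $V_je_w=0$ otherwise, so that $V_1V_1^T+V_2V_2^T\preceq I$. On $\mathcal H^3$ define
\[
X_j(x_0,x_1,x_2)=\bigl(V_jx_j,\ x_0,\ (-1)^jx_0\bigr),\qquad j=1,2.
\]
Then $\|X_j\|\le\sqrt2$. For a Hermitian $W\succeq0$ with diagonal blocks $W^{00},W^{11},W^{22}$, put $\Psi(W)=\max_i\|W^{ii}\|$. Note that $\Psi(W)\le\|W\|\le3\Psi(W)$.

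\begin{lemma}\label{lem:tree}
For all $W_1,W_2\succeq0$,
\begin{equation}\label{eq:psi}
\Psi(X_1W_1X_1^T+X_2W_2X_2^T)\le\Psi(W_1+W_2).
\end{equation}
On the other hand, if $\max_j\|X_j\|_Q\le g$, then $\cond Q\ge(2/g^4)^r$.
\end{lemma}

\begin{proof}
The last two diagonal blocks of $\sum_jX_jW_jX_j^T$ equal $(W_1+W_2)^{00}$. The first is $\sum_jV_jW_j^{jj}V_j^T$, which is at most $\Psi(W_1+W_2)I$. This proves \eqref{eq:psi}.

Passing from $W_1+W_2$ to $\sum_jX_jW_jX_j^T$ multiplies the trace against $Q$ by at most $g^2$. Let $\Pi_k$ project onto the words of length $k$. Splitting $\diag(\Pi_k,0,0)$ into equal halves produces $\diag(0,\Pi_k,\Pi_k)$. For $k<r$, splitting the latter into its two nonzero blocks produces $\diag(\Pi_{k+1},0,0)$. After $2r$ steps the trace has grown from $1$ to $2^r$. Hence $2^r\lambda_{\min}(Q)\le g^{4r}\lambda_{\max}(Q)$.
\end{proof}

\begin{theorem}\label{thm:lower}
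For every $n=9(2^{r+1}-1)$ with $r\ge1$, there is a Riccati-stable pair with $\|A\|,\|B\|\le1$ and $d(A,B)>10^{-5}$ for which every certificate satisfies $\cond Q\ge(n/18)^{1/4}$. In particular, $\chi(A,B)\ge(n/18)^{1/4}$.
\end{theorem}

\begin{proof}
We place $X_1$ and $X_2$ at separated frequencies, and normalize at the end. With $I$ the identity on $\mathcal H^3$, let
\[
A=\begin{bmatrix}-I&0&0\\0&-I&100I\\0&-100I&-I\end{bmatrix},\qquad
B_0=\begin{bmatrix}X_1\\2X_2\\0\end{bmatrix},\qquad
S=\begin{bmatrix}I&I&0\end{bmatrix},\qquad B=0.9\,B_0S.
\]
Then $\|B_0\|\le\sqrt{10}$, $SS^T=2I$, and
\[
T(\omega):=S(i\omega I-A)^{-1}B_0=h_1(\omega)X_1+h_2(\omega)X_2,
\]
where $h_1(\omega)=1/(1+i\omega)$ and $h_2(\omega)=h_1(\omega-100)+h_1(\omega+100)$. Every real number is at distance at least $50$ from two of the points $0,\pm100$. Hence $|h_1|+|h_2|\le1.04$.

\emph{Distance to instability.} Let $\|E\|,\|F\|\le\delta=1/400$, and suppose that $(A+E,B+F)$ is not Riccati-stable. Since $A+A^T=-2I$, the matrix $A+E$ is Hurwitz. By \cite[Corollary~3.2]{Humpherys}, there are finitely many real $\omega_k$ and vectors $z_k$, not all zero, such that
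\[
x_k=(i\omega_kI-A-E)^{-1}(B+F)z_k
\qquad\text{satisfy}\qquad
\sum_kx_kx_k^H\succeq\sum_kz_kz_k^H.
\]
Let $\mathsf X$ and $\mathsf Z$ be the matrices with these columns. For matrices with columns in the complexification of $\mathcal H^3$, put $\|\mathsf Y\|_*=\Psi(\mathsf Y\mathsf Y^H)^{1/2}$. This is a norm, namely the largest spectral norm of the three block rows. The balance gives
\[
\xi:=\|\mathsf X\|\ge\|\mathsf Z\|>0,\qquad \zeta:=\|S\mathsf X\|_*\ge\|S\mathsf Z\|_*.
\]

Let $\mathcal G$ multiply the $k$th column of a matrix by $(i\omega_kI-A)^{-1}$. Since
\[
\mathcal G(\mathsf U)=\int_0^\infty e^{tA}\,\mathsf U\,\diag(e^{-i\omega_kt})\,dt
\qquad\text{and}\qquad \|e^{tA}\|=e^{-t},
\]
the map $\mathcal G$ does not increase the spectral norm. We have
\begin{equation}\label{eq:loop}
\mathsf X=\mathcal G(B\mathsf Z)+\mathcal G(E\mathsf X+F\mathsf Z).
\end{equation}
It follows that $\xi\le0.9\sqrt{30}\,\zeta+2\delta\xi$, and so $\xi\le6\zeta$.

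Put $y_k=Sz_k$ and $W_j=\sum_k|h_j(\omega_k)|\,y_ky_k^H$. The Cauchy--Schwarz inequality gives
\[
\sum_kT(\omega_k)y_ky_k^HT(\omega_k)^H\preceq1.04\sum_jX_jW_jX_j^T,
\]
and $W_1+W_2\preceq1.04\sum_ky_ky_k^H$. By \eqref{eq:psi}, $\|S\mathcal G(B\mathsf Z)\|_*\le0.9\cdot1.04\,\zeta$. Multiplying \eqref{eq:loop} by $S$ now yields
\[
\zeta\le0.936\,\zeta+3\delta\xi\le0.981\,\zeta.
\]
Thus $\zeta=0$ and $\xi=0$, a contradiction. We conclude that $(A,B)$ is Riccati-stable and $d(A,B)\ge1/400$.

\emph{Size of the certificate.} Suppose that $\LL(A,B;P,Q)\prec0$, and write $G(\omega)=(i\omega I-A)^{-1}B$. Evaluating the form at $(G(\omega)u,u)$ gives $\|G(\omega)\|_Q\le1$. Let $Q_1=(SQ^{-1}S^T)^{-1}$. Then $|y|_{Q_1}=\min\{|x|_Q:Sx=y\}$ and $\cond Q_1\le\cond Q$. Because $SG(\omega)=0.9\,T(\omega)S$, we have $\|T(\omega)\|_{Q_1}\le1/0.9$.

Put $g=\max_j\|X_j\|_{Q_1}$. The coefficients $(h_1,h_2)$ differ from $(1,0)$ at $\omega=0$, and from $(0,1)$ at $\omega=100$, by at most $0.02$ in the sum of absolute values. Hence $g\le1/0.9+0.02g$, which gives $2/g^4>1.2>2^{1/4}$. Lemma~\ref{lem:tree} yields
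\[
\cond Q\ge2^{r/4}\ge(n/18)^{1/4}.
\]

Finally, divide $A$ and $B$ by $101$. Their norms become at most $1$, the distance becomes at least $1/40400$, and the admissible matrices $Q$ are unchanged. The inequality $\LL\preceq-I$ forces $Q\succeq I$, which gives the bound on $\chi$.
\end{proof}

The last example shows that the exponent in Theorem~\ref{thm:ecc} has the correct order.

\begin{example}\label{ex:sharp}
Take $X_1=X_2=0$ and $t=s$ in Theorem~\ref{thm:ecc}, so that $\|Y_j\|\le s$, and suppose that $\theta=L/(2s)\ge2$. Put $p=\lfloor\log_3n\rfloor$. Choose subspaces $U_0\subset\dots\subset U_p=\R^n$ with $\dim U_k=3^k$ for $k<p$ and $Y_jU_k\subset U_{k+1}$. Let $D$ act as $\theta^k$ on $U_k\ominus U_{k-1}$, where $U_{-1}=\{0\}$. Each $Y_j$ is block Hessenberg in this decomposition, and each of its block diagonals has norm at most $s$. Hence
\[
\|DY_jD^{-1}\|\le s(\theta+1+\theta^{-1}+\cdots)\le L.
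\]
Whatever the choice of $E_1$ and $E_2$, the norm $\nu(x)=\|Dx\|$ thus satisfies the first hypothesis of Theorem~\ref{thm:ecc}, and its eccentricity is $(L/(2s))^{\lfloor\log_3n\rfloor}$.
\end{example}

\section{Discussion}

The covariance radius decides whether the auxiliary matrices of Riccati stability exist, and Theorem~\ref{thm:main} bounds them by the distance to the boundary of the stable set. The bound also limits the precision that is needed. Multiplying the certificate by $24n/\delta$ and rounding its entries changes $\LL$ by at most $2n$, against a margin of $3n$. There is therefore an integer certificate with $O(\log n\log(2/\delta))$ bits per entry. Similarly, under the hypothesis of Theorem~\ref{thm:discrete}(ii), the Euclidean norms of the products of a single length $O(\delta^{-1}\log(2/\delta)\log n)$ already prove that $\hat\rho<\gamma$.

Theorems~\ref{thm:main} and~\ref{thm:lower} show that the dependence on dimension is polynomial at a fixed small distance, but they do not determine the exponent. We have not decided whether $\chi(A,B)\le(n/d(A,B))^C$ for an absolute $C$. Example~\ref{ex:sharp} shows that such a bound cannot come from an improvement of Theorem~\ref{thm:ecc}. A proof would have to select a good certificate for the perturbed system instead of bounding all of them. Our lower bound also concerns only quadratic certificates, so it remains open whether the transient bounds in Theorems~\ref{thm:discrete}(ii) and~\ref{thm:continuous}(ii) can be made independent of $n$.

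\begin{thebibliography}{99}

\bibitem{AS} T.~Ando and M.-H.~Shih, Simultaneous contractibility, \emph{SIAM J. Matrix Anal. Appl.} 19 (1998), 487--498.

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, \emph{Comm. Pure Appl. Math.} 74 (2021), 2114--2131.

\bibitem{BY} J.~Bourgain and A.~Yehudayoff, Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders, \emph{Geom. Funct. Anal.} 23 (2013), 1--41.

\bibitem{CCRSW} R.~R.~Coifman, M.~Cwikel, R.~Rochberg, Y.~Sagher, and G.~Weiss, A theory of complex interpolation for families of Banach spaces, \emph{Adv. Math.} 43 (1982), 203--229.

\bibitem{CS} M.~J.~Colbrook and G.~Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370, 2026.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

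\bibitem{Davies} E.~B.~Davies, Approximate diagonalization, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1051--1064.

\bibitem{Demmel} J.~W.~Demmel, On condition numbers and the distance to the nearest ill-posed problem, \emph{Numer. Math.} 51 (1987), 251--289.

\bibitem{HK} G.~Hewer and C.~Kenney, The sensitivity of the stable Lyapunov equation, \emph{SIAM J. Control Optim.} 26 (1988), 321--344.

\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard, Stability radius for structured perturbations and the algebraic Riccati equation, \emph{Systems Control Lett.} 8 (1986), 105--113.

\bibitem{Humpherys} J.~Humpherys, Riccati stability without auxiliary matrices, arXiv:2609.06275, 2026.

\bibitem{Kozyakin} V.~Kozyakin, On explicit a priori estimates of the joint spectral radius by the generalized Gelfand formula, \emph{Differ. Equ. Dyn. Syst.} 18 (2010), 91--103.

\bibitem{LZ} A.~Lubotzky and E.~Zelmanov, Dimension expanders, \emph{J. Algebra} 319 (2008), 730--738.

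\bibitem{Renegar} J.~Renegar, Some perturbation theory for linear programming, \emph{Math. Programming} 65 (1994), 73--91.

\bibitem{RS} G.-C.~Rota and G.~Strang, A note on the joint spectral radius, \emph{Indag. Math.} 22 (1960), 379--381.

\bibitem{SS} O.~M.~Shalit and E.~Shamovich, A spectral radius for matrices over an operator space, \emph{Adv. Math.}, 2025.

\bibitem{Szarek} S.~J.~Szarek, Metric entropy of homogeneous spaces, \emph{Banach Center Publ.} 43 (1998), 395--410.

\bibitem{TE} L.~N.~Trefethen and M.~Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.

\bibitem{Verriest} E.~I.~Verriest, Riccati stability, in V.~D.~Blondel and A.~Megretski (eds.), \emph{Unsolved Problems in Mathematical Systems and Control Theory}, Princeton University Press, 2004.

\bibitem{Wirth} F.~Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

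\end{thebibliography}

\end{document}
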